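# Capacitated Online Clustering for All $\ell_p$ Objectives at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** In capacitated online clustering, each arriving point must immediately and permanently become a center or join a center that still has room. For one fixed $\ell_p$ objective and capacity $O(n/k)$, Gupta et al. (ECAI 2024) give a randomized constant approximation with $O(k\log n\log(n\delta))$ expected centers, where $\delta$ is the aspect ratio. We obtain a stronger guarantee with fewer centers. Our algorithm is deterministic, works in every metric space, and produces one clustering that is a constant approximation for every $p\in[1,\infty]$ simultaneously. It opens $O\big(k(L\sqrt D+D\sqrt L)\big)$ centers, where $L=1+\log(n/k)$ and $D=1+\log\delta$. For $k\ge2$ and $2\le\log_2\delta\le(n/k)^{1/3}$, we prove that this is optimal, even for randomized algorithms in Euclidean space. In particular, when $\delta$ and $n/k$ are $n^{\Theta(1)}$, the optimal number of centers is $\Theta(k\log^{3/2}n)$.

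**Keywords:** Capacitated Clustering, Online Algorithm, Simultaneous Approximation, Lower Bounds

## 1 Introduction

Center-based clustering measures a solution by a norm of its point-to-center distances. The $\ell_1$, $\ell_2$ and $\ell_\infty$ norms give $k$-median, $k$-means and $k$-center. Capacitated clustering also limits the number of points a center may serve. In the online version, neither centers nor assignments can be revised. An algorithm must therefore open more than $k$ centers to compete with the best offline $k$-clustering.

Gupta, Jain, Krishnan, Ghalme and Hemachandra [1] proposed the randomized algorithm COCA for this problem. For capacity $\alpha n/k$ and one fixed finite $p$, their main result [1, Theorems 5 and 6] states a constant expected approximation with
$$O\Big(k\log k+\frac k\alpha\log n\log(n\delta)\Big)$$
expected centers. Section 6 shows that this cannot hold for all $\alpha\le k$. We compare with it for bounded $\alpha$, where it reads $O(k\log n\log(n\delta))$.

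Permanent assignments make it risky to commit to one objective. A firm that attaches customers to service agents may care about total travel today and about its worst-served customers next year. It needs one assignment that is good under both criteria and those in between. We determine how many centers this requires. Our **contributions** are as follows.

1. Our main result is a deterministic polynomial-time algorithm that respects all capacities and is a constant approximation for all $p\in[1,\infty]$ at once. It opens $O(k(L\sqrt D+D\sqrt L))$ centers (Theorems 5 and 7). This is smaller than $k\log n\log(n\delta)$ by a factor $\Omega(\sqrt{\log n})$. The algorithm needs no knowledge of $n$, $\delta$ or the optimal cost.
2. We prove a matching lower bound for every capacity. It already holds when only $p\in[1,2]$ is required (Theorem 10).
3. For comparison, we also settle the cases of one objective and of all monotone symmetric norms.

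| Objectives approximated at once | Optimal number of centers | For $\delta,\ n/k=n^{\Theta(1)}$ |
|---|---|---|
| One $\ell_p$ norm | $\Theta(k(D+L/p))$ | $\Theta(k\log n)$ |
| **All $\ell_p$ norms** | $\Theta(k(L\sqrt D+D\sqrt L))$ | $\Theta(k\log^{3/2}n)$ |
| All monotone symmetric norms | $\Theta(kLD)$ | $\Theta(k\log^2n)$ |

The upper bounds always hold, and the lower bounds match them in the range given in the abstract. The dependence on the approximation ratio $\beta$ is also tight: for every $\beta\ge2^{23}$, the middle column holds with logarithms to base $\beta$ and absolute implied constants. We have not optimized constants.

**Organization:** Section 2 discusses earlier work, and Section 3 sets up the model and two tools. Section 4 gives a simple algorithm for all symmetric norms, and Section 5 gives the main algorithm. Section 6 proves the lower bounds, and Section 7 concludes.

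## 2 Related Work

**Online clustering:** Liberty et al. [2] combine Meyerson's sampling rule [3] with a doubling facility cost. Their fully online $k$-means algorithm has ratio $O(\log n)$ and opens $O(k\log n\log(n\delta))$ centers. COCA builds on it. Bhaskara and Ruwanpathirana [4] obtain a constant ratio, though with delayed decisions, as noted in [1]. The no-substitution model [5, 6] measures distances to the final centers, whereas we pay for each assignment on arrival.

**Online facility location:** Fotakis [7] gives a deterministic algorithm that stores unsatisfied demands and inspects those in a small ball around each arrival. We borrow this device. Cohen et al. [8] show that adaptively chosen inputs can inflate the cost of Meyerson's rule by a factor $\Theta(\log\delta/\log\log\delta)$. Our guarantees are deterministic, so they also hold on such inputs.

**Simultaneous approximation:** Offline and without capacities, Kumar and Kleinberg [9] approximate all $\ell_p$ objectives with $O(k\log n)$ centers. Golovin et al. [10] reduce this to $O(k\sqrt{\log n})$, which is the closest offline analogue of our result. Davies et al. [11] study all $\ell_p$ norms online for the different problem of correlation clustering. We know of no earlier tight bound for simultaneous approximation in our model.

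**Other works:** Our lower bound presents points in phases of growing importance, as in the lower bound of Lattanzi and Vassilvitskii [12] for consistent clustering. The quadratic penalty in Lemma 6 is in the spirit of Dudley's approximation of convex bodies [13].

## 3 Preliminaries

Points $x_1,\dots,x_n$ arrive from a metric space with distance $d$. Locations may repeat, and we identify a point with its arrival index. The algorithm knows $k$ and an integer capacity $\gamma$. We assume $k\le n\le k\gamma$ and write $\alpha=k\gamma/n$.

On arrival, $x_t$ either becomes a center and serves itself, or is assigned to an earlier center. Its center is denoted $\phi(x_t)$. No center may serve more than $\gamma$ points. The aspect ratio $\delta$ is the largest pairwise distance divided by the smallest nonzero one, $d_{\min}$. If all points coincide, we set $\delta=1$.

**Definition 1** (Objective Cost). *For a monotone symmetric norm $f$ on $\mathbb R^n$, let $W_f=f\big((d(x_t,\phi(x_t)))_{t\le n}\big)$. Let $W_f^*$ be the optimal offline cost with at most $k$ centers of capacity $\gamma$. For the $\ell_p$ norm we write $W_p$ and $W_p^*$.*

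All results hold whether the offline centers are arbitrary or must be input points. We use the following conventions.

- An integer $b\ge2$ controls the trade-off between cost and centers. From now on, $L=1+\log_b(n/k)$ and $D=1+\log_b\delta$.
- The *scale* of a number $r>0$ is the integer power $\rho$ of $b$ with $\rho\le r<b\rho$.
- $S$ is an arbitrary nonempty set of at most $k$ locations, and $y_t=d(x_t,S)$. Any offline solution with centers at $S$ costs at least $f(y)$. It therefore suffices to compare with $f(y)$.

Both algorithms first solve an uncapacitated *routing* problem. Each arrival either becomes an *anchor*, routed to itself, or is routed to its nearest earlier anchor. Let $r_t$ be the distance from $x_t$ to the nearest earlier anchor. The routing cost $a_t$ is $0$ for anchors and $r_t$ otherwise. The following claim then enforces capacities.

**Claim 1.** *An online routing with anchor set $A$ can be converted online into a capacity-respecting clustering with at most $|A|+\frac k\alpha(D+1)$ centers, in which $d(x_t,\phi(x_t))\le(b+1)a_t$ for every $t$.*

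*Proof.* Split the points routed to each anchor into consecutive batches of $\gamma$. Open the first point of every batch. For a later point $t$, let $z$ be the most recent center of its batch. Open $t$ if $a_t<a_z/b$. Otherwise assign it to $z$, at distance at most $a_t+a_z\le(b+1)a_t$. The routing ignores these extra centers.

A center serves only its own batch, so capacities hold. An anchor's first batch begins with the anchor itself, and hence has one center. There are at most $n/\gamma=k/\alpha$ other batches. Within each, the routing costs of successive centers drop by a factor exceeding $b$. At most $D$ of these costs are positive, and at most one is zero. □

For the analysis we use nested nets $S_{i+1}\subseteq S_i\subseteq S$, for $i\in\mathbb Z$. For all large $i$, let $S_i$ be one fixed point. Obtain $S_i$ by extending $S_{i+1}$ to a maximal subset of $S$ with pairwise distances greater than $b^i$. Every point of $S$ is then within $b^i$ of $S_i$. The next claim is a standard kind of count for such hierarchies.

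**Claim 2.** *For an integer $j\ge0$, there are at most $2(j+1)k$ pairs $(s,i)$ such that $s\in S_i$ and another point of $S_i$ lies within $b^{i+j}$ of $s$.*

*Proof.* Fix $i$. Points of $S_{i+j+1}$ are more than $2b^{i+j}$ apart. So the counted points in $S_{i+j+1}$ have distinct neighbors in $S_i\setminus S_{i+j+1}$. The count for this $i$ is thus at most $2(|S_i|-|S_{i+j+1}|)$. The sum over $i$ telescopes to at most $2(j+1)k$. □

## 4 Capacitated All-Norm Algorithm (CANA)

We begin with a simple algorithm that treats each scale separately. It keeps a *pool* $Q$ of points that were routed to an anchor. A new anchor *claims* a group of nearby pool points. Claiming is only bookkeeping and changes no assignment. Groups claimed by different anchors are disjoint. The scale of a point $t$ means the scale of $r_t$.

**Algorithm 1: CANA**

**Input:** the stream, $k$, $\gamma$ and $b$. **Output:** centers $C$ and assignment $\phi$, obtained by applying Claim 1 online to the following routing.

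1. Make point $1$ an anchor. Set $Q=\varnothing$ and $q_\rho=0$ for all scales $\rho$.
2. For each $t\ge2$:
   - If $r_t=0$, route $t$ to its nearest anchor and continue to the next point.
   - Let $\rho$ be the scale of $t$. Let $G_t$ consist of $t$ and the pool points of scale $\rho$ within $\rho/4$ of $x_t$.
   - If $|G_t|\ge b^{\lfloor q_\rho/(2k)\rfloor}$, make $t$ an anchor, remove $G_t$ from $Q$, and increment $q_\rho$.
   - Otherwise, route $t$ to its nearest anchor and add it to $Q$.

### 4.1 Theoretical Results

Let $j_\rho$ be the final value of $\lfloor q_\rho/(2k)\rfloor$. If $j_\rho\ge1$, then $2k$ anchors of scale $\rho$ each claimed at least $b^{j_\rho-1}$ points.

**Theorem 3.** *CANA opens $O(kLD)$ centers.*

*Proof.* If $j_\rho\ge1$, disjointness gives $2kb^{j_\rho-1}\le n$. Hence $j_\rho\le L$ and $q_\rho<2k(L+1)$. At most $D+1$ scales occur. Now apply Claim 1. □

**Theorem 4.** *CANA satisfies $W_f\le8b(b+1)^2W_f^*$ for every monotone symmetric norm $f$.*

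*Proof.* Call a point $t$ of scale $\rho$ *far* if $y_t>\rho/8$, and *near* otherwise. Let $F_\rho$ be the number of far points of scale $\rho$, including anchors.

Consider the near non-anchors of scale $\rho$ with a common nearest point in $S$, and let $t$ be the last of them. They are pairwise within $\rho/4$. None was claimed before $t$, since its claiming anchor would give $r_t\le\rho/2$. So they all lie in $G_t$, and there are fewer than $b^{j_\rho}$ of them. Thus scale $\rho$ has at most $kb^{j_\rho}$ near non-anchors, and none if $j_\rho=0$.

Suppose $j_\rho\ge1$. The $2k$ anchors mentioned above are pairwise at least $\rho$ apart, so at least $k$ of them are at distance at least $\rho/2$ from $S$. All points in their groups are far. Hence $F_\rho\ge kb^{j_\rho-1}$.

In either case, scale $\rho$ has at most $(b+1)F_\rho$ non-anchors. Each has routing cost less than $b\rho$, which is less than $8by_{t'}$ for every far point $t'$ of that scale. Therefore $a$ is a sum of $b+1$ nonnegative vectors, each dominated by a permutation of $8by$. This gives $f(a)\le8b(b+1)f(y)$, and Claim 1 finishes the proof. □

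## 5 Capacitated All-$p$ Algorithm (CAPA)

To open fewer centers, we let the scales share a budget. Each anchor $c$ receives a permanent *weight* $m_c$, the size of the group it claims. An arriving point is judged by its distance to anchors that are not much lighter than its own group.

Let $P\subset[1,\infty)$ be a finite set of exponents. For $p\in P$, let $\bar p$ be the power of two with $p\le\bar p<2p$. Suppose point $t$ has a group of size $m_t$. An earlier anchor $c$ is *$p$-eligible* for $t$ if $m_c\ge b^{-\bar p}m_t$. Thus
$$c\text{ eligible}\ \Rightarrow\ m_t^{1/p}\le b^2m_c^{1/p},\qquad c\text{ ineligible}\ \Rightarrow\ m_t^{1/p}>b\,m_c^{1/p}.\tag{1}$$

Let $\sigma_p(t)\ge r_t$ be the distance from $x_t$ to the nearest $p$-eligible anchor, or $\infty$ if there is none. Define the *value* of $t$ and the current *threshold* by
$$V_p(t)=m_t^{1/p}\sigma_p(t),$$
$$\theta_p=\max\{v\in(0,\infty):\ \text{at least }35k\text{ current anchors }c\text{ have }V_p(c)\in[v/b,v]\}.$$
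If no such $v$ exists, set $\theta_p=0$. Otherwise the maximum is attained at $bV_p(c)$ for some anchor $c$. Values are fixed on arrival, so $\theta_p$ never decreases.

**Algorithm 2: CAPA**

**Input:** the stream, $k$, $\gamma$, $b$ and $P$. By default, $P=\{J/i:1\le i\le J\}$ with $J=\lceil\log_2(2k\gamma)\rceil$. **Output:** centers $C$ and assignment $\phi$, obtained by applying Claim 1 online to the following routing.

1. Set $\varepsilon=4b^{-17}$ and $Q=\varnothing$. Make point $1$ an anchor with $G_1=\{1\}$, $m_1=1$ and all values $\infty$.
2. For each $t\ge2$:
   - If $r_t=0$, route $t$ to its nearest anchor and continue to the next point.
   - Set $G_t=\{t\}\cup\{t'\in Q:d(x_{t'},x_t)\le\varepsilon r_t\}$ and $m_t=|G_t|$.
   - If $V_p(t)>\theta_p$ for some $p\in P$, make $t$ an anchor and remove $G_t$ from $Q$. Call one such $p$ its *trigger*.
   - Otherwise, route $t$ to its nearest anchor and add it to $Q$.

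Each arrival takes time polynomial in $t$ and $|P|$.

### 5.1 Theoretical Results

We first bound the number of centers and then the cost.

**Theorem 5.** *For every $P$, CAPA opens $O\big(k(L\sqrt D+D\sqrt L)\big)$ centers. For $P=\{p\}$, it opens $O(k(D+L/p))$ centers.*

The square roots come from the following fact about points in the plane.

**Lemma 6.** *Let $U,H\ge1$. Suppose that points $(u_j,w_j)\in[0,U]\times[0,H]$ and numbers $\tau_j\in[1,2]$, for $1\le j\le N$, satisfy*
$$(w_j-w_i)+\tau_j(u_j-u_i)\ge1\qquad\text{for all }i<j.$$
*Then $N=O(U\sqrt H+H\sqrt U)$.*

*Proof.* We first show $N=O((U+H)\sqrt U)$ under weaker assumptions: $\tau_j\in[0,2]$, and the right-hand side is $1/2$. Define
$$g_z(u,w)=w+zu-\frac{u^2}{2U}.$$
Let $z_j=\tau_j+u_j/U+e_j$ be a multiple of $1/\sqrt U$ nearest to $\tau_j+u_j/U$. Then $|e_j|\le1/(2\sqrt U)$ and $z_j\in[0,4]$. For $i<j$, writing $\Delta=u_j-u_i$,
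$$g_{z_j}(u_j,w_j)-g_{z_j}(u_i,w_i)=(w_j-w_i+\tau_j\Delta)+e_j\Delta+\frac{\Delta^2}{2U}\ge\frac12-\frac{Ue_j^2}2\ge\frac38.$$
So along the indices that share a value $z_j=z$, the function $g_z$ increases by at least $3/8$ at each step. Its range on the box has length $O(U+H)$, and there are $O(\sqrt U)$ possible values of $z$. This proves the first bound.

Dividing the original hypothesis by $\tau_j$ gives the weaker assumptions with the coordinates exchanged. Hence $N=O\big((U+H)\sqrt{\min(U,H)}\big)=O(U\sqrt H+H\sqrt U)$. □

*Proof of Theorem 5.* By Claim 1, it suffices to count anchors. Claimed groups are disjoint, so fewer than $k$ anchors have weight above $n/k$. Set these aside, together with anchor $1$.

Write $\ell=\log_b(n/k)$. Divide $P$ into classes. The *top class* contains all $p\ge2\ell$. For $i\ge0$, *class $i$* contains all $p<2\ell$ with $\bar p=2^i$. Give each remaining anchor the class of its trigger.

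For such an anchor $t$, the distance $\sigma_p(t)$ is the same for all $p$ in its class. In class $i$ this holds by definition. In the top class it holds because $b^{-\bar p}m_t\le1$, so every earlier anchor is eligible. Call this distance $\sigma(t)$.

An anchor of class $i$ with $\sigma(t)=\infty$ is more than $b^{2^i}$ times as heavy as every earlier anchor. There are at most $\ell/2^i$ such anchors, and so at most $2\ell$ over all classes. Set these aside too.

Now fix a class, and let $T$ be its set of remaining anchors. Repeat the following step until $T$ is empty. Let $t^*$ be the latest anchor in $T$, let $p$ be its trigger, and put $v=\max_{t\in T}V_p(t)$. Record $p$ and a maximizer, and delete every $t\in T$ with $V_p(t)\ge v/b$.

Since $v\ge V_p(t^*)$, the number $v$ exceeds the threshold $\theta_p$ in force when $t^*$ arrived. So fewer than $35k$ anchors preceding $t^*$ have $V_p\in[v/b,v]$, and the step deletes at most $35k$ anchors.

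List the records in reverse order as $(t_1,p_1),\dots,(t_N,p_N)$. The initial set $T$ has at most $35kN$ anchors, and
$$V_{p_j}(t_j)>b\,V_{p_j}(t_{j'})\qquad\text{for all }j'<j.\tag{2}$$

**Case 1: the top class.** Here $1\le m_t^{1/p}\le\sqrt b$. By (2), $\sigma(t_j)>\sqrt b\,\sigma(t_{j-1})$, and so $N\le2D$.

**Case 2: class $i$.** A nonempty class has $2^i<4\ell$. Put
$$u_j=2^{-i}\log_bm_{t_j},\qquad w_j=\log_b\frac{\sigma(t_j)}{d_{\min}},\qquad\tau_j=\frac{2^i}{p_j}.$$
Taking logarithms in (2) gives the hypothesis of Lemma 6 with $U=4\ell/2^i$ and $H=D$. Hence $N=O(2^{-i}L\sqrt D+2^{-i/2}D\sqrt L)$.

Summing these geometric series over $i$ proves the first bound.

For $P=\{p\}$ there is only one class, and at most $\ell/p$ anchors are set aside for having $\sigma(t)=\infty$. The remaining values lie within a factor $\delta(n/k)^{1/p}$ of each other. So (2) gives $N\le D+\ell/p$. □

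**Theorem 7.** *CAPA satisfies $W_p\le3(b+1)b^{18}W_p^*$ for every $p\in P$. With the default $P$, it satisfies $W_p\le b^{23}W_p^*$ simultaneously for all $p\in[1,\infty]$.*

Fix $p\in P$, and let $\theta$ be the final value of $\theta_p$. Define
$$R=\|a\|_p,\qquad Y=\|y\|_p,\qquad Z=\Big(\sum_{c\in A}m_c\,y_c^p\Big)^{1/p}.$$
We will bound $Z$ by $Y$ and a small multiple of $R$, then $\theta$ by $Z$, and finally $R$ by $Y$, $Z$ and $\theta$.

Suppose an anchor $c$ claims a point $t\ne c$. All anchors preceding $t$ also precede $c$, so $a_t\ge(1-\varepsilon)r_c$. Hence
$$d(x_t,x_c)\le\varepsilon r_c\le2\varepsilon a_t.\tag{3}$$
It follows that $y_c\le y_t+2\varepsilon a_t$ for all $t\in G_c$, including $t=c$. Since the groups are disjoint, Minkowski's inequality gives
$$Z\le Y+2\varepsilon R.\tag{4}$$

The other two steps share one construction, with a precision parameter $h\ge3$. Consider a point $t$ and a scale $\rho=b^i$ with $y_t\le b^{-h}\rho$. Their *cell* is $(s,\rho)$, where $s$ is the point of the net $S_{i-h}$ nearest to $x_t$, with ties broken in a fixed way. Then $d(x_t,s)\le2b^{-h}\rho$. In particular, points in a common cell are within $4b^{-h}\rho$ of each other.

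Suppose we are also given an anchor $c$ at distance $\sigma\ge\rho$ from $x_t$. Call the triple $(t,\rho,c)$ *crowded* if another point of $S_{i-h}$ lies within $4\sigma$ of $s$. Otherwise call it *isolated*.

**Lemma 8.** *If $(t,\rho,c)$ is isolated, then $\sigma/2\le y_c\le2\sigma$, and its cell is determined by $c$ and $\rho$.*

*Proof.* Since $d(x_t,s)\le\sigma/4$, we have $3\sigma/4\le d(x_c,s)\le5\sigma/4$. Every other net point is more than $11\sigma/4$ from $x_c$. So $s$ is the unique net point nearest to $x_c$, which determines the cell. Every point of $S$ is within $\sigma/8$ of the net, so $5\sigma/8\le y_c\le5\sigma/4$. □

**Lemma 9.** $k^{1/p}\theta\le b^5Z$.

*Proof.* Suppose not. Then $\theta>0$. Call an anchor $c$ *expensive* if $m_c^{1/p}y_c\ge\theta/b^5$. Fewer than $k$ anchors are expensive. By the definition of $\theta$, the set $T$ of inexpensive anchors with $V_p\in[\theta/b,\theta]$ therefore has more than $34k$ elements.

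For $t\in T$, let $c$ be its nearest $p$-eligible anchor on arrival. Let $\sigma=\sigma_p(t)$, and let $\rho$ be the scale of $\sigma$. Then
$$y_t<\theta b^{-5}m_t^{-1/p}\le b^{-4}\sigma<b^{-3}\rho.$$
So the triple $(t,\rho,c)$ has a cell at precision $h=3$.

Each cell holds at most two members of $T$. Indeed, if $t'<t$ share a cell, then $d(x_{t'},x_t)\le\rho/2<\sigma_p(t)$. So $t'$ was ineligible for $t$, and (1) gives $m_t^{1/p}>b\,m_{t'}^{1/p}$. But every member of the cell has $m^{1/p}\in(\theta/(b^2\rho),\ \theta/\rho]$, which rules out three members.

**Case 1: crowded triples.** Here $4\sigma<b^3\rho=b^6\cdot b^{-3}\rho$. By Claim 2 with $j=6$, these triples occupy at most $14k$ cells.

**Case 2: isolated triples.** By (1) and Lemma 8,
$$m_c^{1/p}y_c\ge\frac{V_p(t)}{2b^2}\ge\frac{\theta}{b^4},$$
so $c$ is expensive. Moreover, $\rho\in(y_c/(2b),\ 2y_c]$, an interval containing at most three powers of $b$. Since $c$ and $\rho$ determine the cell, these triples occupy at most $3k$ cells.

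Therefore $|T|\le2(14k+3k)=34k$, a contradiction. □

*Proof of Theorem 7.* Consider the points $t$ with $a_t>0$, and now let $\rho$ denote the scale of $a_t=r_t$.

**Case 1: $y_t>b^{-17}\rho$.** Then $a_t<b^{18}y_t$. These points contribute at most $(b^{18}Y)^p$ to $R^p$.

**Case 2: $y_t\le b^{-17}\rho$.** Group these points into cells at precision $h=17$. Points in a common cell are within $\varepsilon\rho$ of each other.

Let $t$ be the last point of a cell. If an earlier point of the cell had been claimed before $t$, then (3) would give $r_t\le\varepsilon\rho+2\varepsilon b\rho<\rho$, which is false. So the whole cell lies in $G_t$, and it contributes at most $m_t(b\rho)^p$ to $R^p$.

Since $t$ did not become an anchor, $V_p(t)\le\theta$. Thus its nearest $p$-eligible anchor $c$ exists, and lies at a distance $\sigma\ge\rho$ with $m_t\sigma^p\le\theta^p$. Associate the triple $(t,\rho,c)$ with the cell.

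**Case 2(a): isolated triples.** By (1), the cell contributes at most $b^{3p}m_c\rho^p$. By Lemma 8, a fixed anchor $c$ occurs in at most one such cell per scale, and only at scales $\rho\le2y_c$. The sum of $\rho^p$ over these scales is at most $2(2y_c)^p$. So these cells contribute at most $2(2b^3Z)^p$ in total.

**Case 2(b): crowded triples.** Let $j\ge0$ satisfy $b^j\rho\le\sigma<b^{j+1}\rho$. The cell contributes at most
$$(b\theta)^p(\rho/\sigma)^p\le2^{-j}(b\theta)^p.$$
Since $4\sigma<b^{j+20}\cdot b^{-17}\rho$, Claim 2 allows at most $2(j+21)k$ cells for each $j$. As $\sum_{j\ge0}2(j+21)2^{-j}=88$, these cells contribute at most $88k(b\theta)^p$.

Add the three contributions and take $p$-th roots. Using Lemma 9 and then (4),
$$
\begin{aligned}
R&\le b^{18}Y+4b^3Z+88\,b\,k^{1/p}\theta\\
&\le b^{18}Y+89b^6Z\\
&\le(b^{18}+89b^6)Y+712\,b^{-11}R.
\end{aligned}
$$
Because $712\,b^{-11}<1/2$, we get $R\le3b^{18}Y$. Claim 1 now proves the first statement.

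Finally, take the default $P$ and any $p\in[1,\infty]$. Choose $p'\in P$ with $0\le1/p'-1/p\le1/J$. Since $n\le k\gamma\le2^J$,
$$W_p\le W_{p'}\le3(b+1)b^{18}\|y\|_{p'}\le3(b+1)b^{18}n^{1/J}\|y\|_p\le b^{23}\|y\|_p.\qquad\square$$

CAPA never uses $n$, so its guarantees also hold for every prefix of the stream with at least $k$ points.

## 6 Lower Bounds and Discussion

In this section, the logarithms in $L$ and $D$ have base $\beta$.

**Theorem 10.** *Let $2\le k\le n\le k\gamma$, $\delta\ge4$ and $\beta\ge2$. Consider a possibly randomized online algorithm that knows these parameters. Suppose it satisfies $\mathbb E[W_f]\le\beta W_f^*$ for each $f$ in a family $\mathcal F$, on all $n$-point streams in $\mathbb R^{O(\log n)}$ of aspect ratio at most $\delta$. Then on some such stream,*
$$\mathbb E[|C|]=\Omega\big(k\min\{\Phi,\sqrt{n/k}\}\big),$$
*where*

1. *$\Phi=D+L/p$ if $\mathcal F=\{\ell_p\}$ for a finite $p$;*
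2. *$\Phi=L\sqrt D+D\sqrt L$ if $\mathcal F=\{\ell_p:1\le p\le2\}$;*
3. *$\Phi=LD$ if $\mathcal F$ consists of all monotone symmetric norms.*

*This holds even if the algorithm may ignore capacities.*

*Proof.* Put
$$B=\lceil16\beta\rceil,\quad\kappa=\lfloor k/2\rfloor,\quad\nu=\lfloor n/k\rfloor,\quad U=\lfloor\tfrac12\log_B\nu\rfloor,\quad H=\lfloor\log_B(\delta/4)\rfloor.$$
Then $U+1=\Theta(L)$ and $H+1=\Theta(D)$. Let $\mathbf 1_m\in\mathbb R^n$ have $m$ ones and zeros elsewhere.

Take integer points $(u_j,w_j)\in[0,U]\times[0,H]$ and norms $f_j\in\mathcal F$, for $1\le j\le N$, where $N\le\sqrt\nu$. Set $m_j=B^{u_j}\le\sqrt\nu$ and $\sigma_j=B^{w_j}$. Let $z_j\in\mathbb R^n$ have $\kappa m_i$ entries equal to $\sigma_i$ for each $i<j$, and zeros elsewhere. Call the sequence a *schedule* if
$$f_j(z_j)\le\frac4B\,\sigma_jf_j(\mathbf 1_{\kappa m_j})\qquad\text{for all }j.\tag{5}$$
We first show that a schedule forces $\Omega(kN)$ centers.

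Choose $\kappa N\le n$ unit vectors $e_{j,i}$ with pairwise inner products at most $1/2$. By the standard sphere-packing bound, they exist in dimension $O(\log n)$. *Phase $j$* presents $m_j$ copies of each location $\sigma_je_{j,i}$, for $1\le i\le\kappa$. Each of these locations is at least $\sigma_j/2$ from all other locations and from the origin. The aspect ratio, including the origin, is therefore at most $4B^H\le\delta$.

The stream $X_j$ consists of phases $1,\dots,j$, followed by padding that completes $k$ clusters of sizes $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$ and total size $n$. We form these clusters as follows.

- Each location of phase $j$ has its own cluster, padded with copies of that location.
- The points of earlier phases number at most $\kappa(\nu-1)$. Spread them over the other $k-\kappa\ge\kappa$ clusters, at most $\nu-1$ in each. Pad each of these clusters with copies of the origin, and use one copy as its center.

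This clustering respects the capacities and has cost vector $z_j$, up to order. Hence $W^*_{f_j}\le f_j(z_j)$ on $X_j$.

Let $M_j$ count the locations of phase $j$ at which the algorithm opens no center during that phase. Then $M_jm_j$ points each pay at least $\sigma_j/2$. Averaging over cyclic shifts of the first $\kappa m_j$ coordinates gives $f_j(\mathbf 1_{M_jm_j})\ge(M_j/\kappa)f_j(\mathbf 1_{\kappa m_j})$. The guarantee on $X_j$, together with (5), yields
$$\frac{\mathbb E[M_j]}{2\kappa}\le\frac{4\beta}B\le\frac14.$$
The streams $X_j$ and $X_N$ agree through phase $j$, so $M_j$ has the same distribution on both. On $X_N$, the algorithm therefore opens at least $\kappa N/2$ centers in expectation.

It remains to construct schedules. In each case we give a sequence of length $\Omega(\Phi)$ and keep at most its first $\lfloor\sqrt\nu\rfloor$ terms. When $f_j=\ell_p$, the triangle inequality shows that (5) follows from
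$$\sum_{i<j}B^{-(w_j-w_i)-(u_j-u_i)/p}\le\frac4B.\tag{6}$$

**Case 1: one norm.** Take the longer of the sequences $(0,0),(0,1),\dots$ and $(0,0),(\lceil p\rceil,0),(2\lceil p\rceil,0),\dots$ inside the box. Its length is $\Omega(D+L/p)$, and the sum in (6) is at most $1/(B-1)$.

**Case 2: all $p\in[1,2]$.** Let $g=1+\lfloor\sqrt{\min(U,H)}/4\rfloor$, so that $4g(g-1)\le\min(U,H)/2$. Layer $0$ consists of the following points and exponents, for $0\le s<g$:
$$\big(4gs,\ \ 4g(g-1)-s^2-2gs\big),\qquad p_s=\frac{2g}{g+s}\in[1,2].$$
Both coordinates lie in $[0,4g(g-1)]$. At the point with index $s'$, the function $w+u/p_s$ equals
$$4g(g-1)+s^2-(s-s')^2.$$

For $1\le\lambda\le\lfloor\max(U,H)/4\rfloor$, obtain layer $\lambda$ by translating layer $0$ and keeping its exponents. Translate by $(0,\lambda)$ if $H\ge U$, and by $(2\lambda,0)$ otherwise. All points stay in the box. List the layers in increasing order.

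Under the function $w+u/p_s$, point $s$ of layer $\lambda$ exceeds point $s'$ of layer $\lambda'\le\lambda$ by at least $(s-s')^2+\lambda-\lambda'$. So the sum in (6) is at most
$$\Big(\sum_{i\in\mathbb Z}B^{-i^2}\Big)\Big(\sum_{i\ge0}B^{-i}\Big)-1\le\frac{1+1/B}{(1-1/B)^2}-1\le\frac4B.$$
The length is $\Omega\big(\max(L,D)\sqrt{\min(L,D)}\big)=\Omega(L\sqrt D+D\sqrt L)$.

**Case 3: all symmetric norms.** List all $(U+1)(H+1)$ integer points by increasing $w$, breaking ties by increasing $u$. Let $f_j$ be the sum of the $\kappa m_j$ largest absolute coordinates. Entries of $z_j$ below $\sigma_j$ contribute at most $\kappa m_j\sigma_j/B$ to this norm. At most $\kappa m_j/(B-1)$ entries equal $\sigma_j$. Together these give (5). □

**Tightness:** If $\log_2\delta\le(n/k)^{1/3}$, then each $\Phi$ is $O(\sqrt{n/k})$. For $\beta\ge2^{23}$, take $b=\lfloor\beta^{1/23}\rfloor$ in Sections 4 and 5. The ratios are then at most $\beta$, and $\log b=\Theta(\log\beta)$. This establishes the table in Section 1.

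**Dependence on the capacity:** Theorem 10 holds for every $\alpha$, so spare capacity does not reduce the order of the worst-case number of centers. For example, take $p=1$, $\delta=4$ and $\alpha=k=\lceil\log^2n\rceil$. The bound stated in [1] becomes $O(\log^2n\log\log n)$. Theorem 10 requires $\Omega(\log^3n/\log\log n)$ centers even for ratio $O(\alpha)$. The factor $1/\alpha$ in that bound therefore cannot hold in general.

## 7 Conclusion

One deterministic online clustering can respect hard capacities and approximate every $\ell_p$ objective with $O(k(L\sqrt D+D\sqrt L))$ centers. This number is optimal over a wide range of parameters. For polynomial $\delta$ and $n/k$, it lies strictly between the numbers needed for one norm and for all symmetric norms.

The approximation constant proved for CAPA is large, and its pool may hold linearly many points, whereas COCA stores only its centers. Reducing the constant and the memory are natural next steps. Our lower bound uses dimension $O(\log n)$, and we leave the optimal number of centers in fixed dimension open.

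## References

[1] S. Gupta, S. Jain, N. C. Krishnan, G. Ghalme, and N. Hemachandra. Capacitated online clustering algorithm. In *ECAI*, 2024.

[2] E. Liberty, R. Sriharsha, and M. Sviridenko. An algorithm for online k-means clustering. In *ALENEX*, 2016.

[3] A. Meyerson. Online facility location. In *FOCS*, 2001.

[4] A. Bhaskara and A. K. Ruwanpathirana. Robust algorithms for online k-means clustering. In *ALT*, 2020.

[5] M. Moshkovitz. Unexpected effects of online no-substitution k-means clustering. In *ALT*, 2021.

[6] R. Bhattacharjee and M. Moshkovitz. No-substitution k-means clustering with adversarial order. In *ALT*, 2021.

[7] D. Fotakis. On the competitive ratio for online facility location. *Algorithmica*, 50(1):1–57, 2008.

[8] E. Cohen, E. Gribelyuk, P. Manurangsi, and U. Stemmer. Tight bounds on the cost of adaptivity for the Meyerson sketch. arXiv:2609.06669, 2026.

[9] A. Kumar and J. Kleinberg. Fairness measures for resource allocation. In *FOCS*, 2000.

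[10] D. Golovin, A. Gupta, A. Kumar, and K. Tangwongsan. All-norms and all-$L_p$-norms approximation algorithms. In *FSTTCS*, 2008.

[11] S. Davies, B. Moseley, and H. Newman. Online correlation clustering: simultaneously optimizing all $\ell_p$-norms. arXiv:2510.15076, 2025.

[12] S. Lattanzi and S. Vassilvitskii. Consistent k-clustering. In *ICML*, 2017.

[13] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10(3):227–236, 1974.
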